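\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\Leb}{\operatorname{Leb}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The slowest targets for dissipative random dynamical systems on $\R^d$,
with application to stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galatolo and Chr\'etien showed that a dissipative stochastic gradient iteration
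reaches a small ball after an approximately exponential time, whose mean is the
inverse of the stationary measure $p$ of the ball. The dimension and the centre
of the ball are fixed. For Gaussian noise, we determine how far this law can be
made uniform in the target and in the dimension.

If the drift map is $a$-Lipschitz with $a<1$, we find the exact worst case: in
any dimension, the hitting time of any target is stochastically dominated by
that of a half-line of the same measure for a quadratic loss in one variable.
After a bounded perturbation of the drift, which allows nonconvex losses and
minibatches, the law still holds uniformly over all Borel targets and all
dimensions. The optimal error is $p^{(1-a)/(1+a)+o(1)}$, and we determine it up
to a constant factor.

Under dissipativity alone, uniformity fails. The mean hitting time can exceed
$1/p$ by a factor of order $\log(1/p)$, and by no more. If the drift map
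asymptotically reduces the norm by a factor $a$, the largest possible excess is
exactly the number of integers $k\ge0$ with $a^{2k}\ge1-a^2$. It equals $1$ if
and only if $a<1/\sqrt2$.
\end{abstract}

\section{Introduction}

Training a model in Machine Learning means minimising a loss $f:\R^d\to\R$,
where $d$ is very large. A common idealisation of Stochastic Gradient Descent
(SGD) with step size $\delta$ is the random iteration
\begin{equation}\label{sgd}
X_{n+1}=X_n-\delta\nabla f(X_n)+\sigma\xi_{n+1},
\qquad \xi_n\ \text{i.i.d.}\ \mathcal N(0,I_d).
\end{equation}
The cost of finding a region $B$ of parameter space is the hitting time
$\tau_B=\inf\{n\ge1:X_n\in B\}$.

Galatolo and Chr\'etien \cite{GC} study $\tau_B$ for a class of dissipative
random systems started from their stationary measure $\mu$. They show that, as
a ball $B$ shrinks to a point where $\mu$ has positive density,
\begin{equation}\label{law}
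\PP\big(\mu(B)\tau_B>t\big)\to e^{-t},\qquad \mu(B)\,\E\tau_B\to1 .
\end{equation}

\subsection{The problem of uniformity in the target and in the dimension}

The motivation in \cite{GC} involves billions of parameters and general regions
of good performance. In that setting a target is rare because the dimension is
large. It need not have small diameter, and it need not look like a ball. To use
\eqref{law} one would like to know that \emph{smallness of $\mu(B)$ alone} is
enough. We ask when this is true, how large the error can be, and how badly the
law can fail otherwise.

For a mixing process, the obstruction to \eqref{law} is known to be a quick
return to $B$ after a visit. Cogburn \cite{Cog} proved exponential limits for
Harris chains under the assumption that early returns are unlikely. The same
mechanism underlies the extremal index \cite{OB}, the estimates of \cite{HSV}
and the spectral method of \cite{Kel} used in \cite{GC}. Abadi and Saussol
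\cite{AS} obtain exponential approximations for all $\alpha$-mixing processes,
with a time scale that may differ from $1/\mu(B)$. For reversible chains, the
bounds of Aldous and Brown \cite{AB}, recently refined in \cite{BHT}, are
uniform in the target, but they compare $\tau_B$ with its own mean. These
results leave us with the task of bounding the return probability over all
sets of a given measure, for a chain that is generally not reversible and whose
stationary measure is not explicit.

The iteration \eqref{sgd} is also studied as the unadjusted Langevin algorithm.
For strongly convex $f$ one has contraction of divergences \cite{VW},
concentration of $\mu$ \cite{AT}, sharp comparisons between orbits started at
two points \cite{AC,BSA}, and decay of mutual information \cite{LMW}. Mixing
rates under contraction at large distances are obtained in \cite{EM}. To our
knowledge, neither the slowest target nor the optimal uniform error in
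\eqref{law} has been identified for nonlinear iterations.

\subsection{Our approach: isoperimetry for hitting times}

Borell \cite{Bor85} proved that half-spaces maximise noise stability and exit
times for the Ornstein--Uhlenbeck process. Our Theorem~\ref{thm:exact} extends
his inequality to every contraction perturbed by Gaussian noise. We use the
Gaussian isoperimetric inequality, and the fact that smoothing a function by
Gaussian noise makes it Lipschitz on the scale of Gaussian quantiles. The
latter idea comes from Bakry and Ledoux \cite{BL} and is also used by Mossel and
Neeman \cite{MN}.

Both ingredients survive bounded errors in the drift. This leads to the optimal
rate in Theorem~\ref{thm:rate}, which covers nonconvex losses. For a linear
drift, the exponent in that rate is the one given by Nelson's
hypercontractivity \cite{Nel}. Theorem~\ref{thm:diss} shows what is lost when
one controls the norm of an orbit, as in \cite{GC}, but not the distance
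between two orbits.

\section{Main Results}

\subsection{Dissipative random dynamical systems and their slowest targets}

We consider systems on $\R^d$ of the form
\begin{equation}\label{sys}
X_{n+1}=T_{\omega_{n+1}}(X_n)+\xi_{n+1}.
\end{equation}
The map $(\omega,x)\mapsto T_\omega(x)$ is measurable, the $\omega_n$ are
i.i.d., and the $\xi_n$ are independent standard Gaussian vectors, independent
of the $\omega_n$. A noise level $\sigma$ is reduced to this case by dividing
$X_n$ by $\sigma$. The annealed Koopman operator is
$P\varphi(x)=\E\varphi(T_\omega(x)+\xi)$.

\paragraph{Standing assumptions.}
Let $0<a<1$ and $\beta\ge0$. Each result uses one of the following conditions.
In the first two, $T_\omega=T$ is a single map, bounded on bounded sets.
\begin{description}
\item[$(D)$ Dissipativity.] There is $c_0>0$ with $\|T(x)\|\le\|x\|-c_0$ for all
large $\|x\|$.
\item[$(D_a)$ Linear dissipativity.]
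$\limsup_{\|x\|\to\infty}\|T(x)\|/\|x\|\le a$.
\item[$(C_{a,\beta})$ Contraction up to a bounded error.]
$\|T_\omega(x)-T_{\omega'}(y)\|\le a\|x-y\|+\beta$ for all
$x,y,\omega,\omega'$.
\end{description}
Condition $(D)$ is the one under which \cite{GC} verifies its Foster--Lyapunov
assumption. For a single map, $(C_{a,\beta})\Rightarrow(D_a)\Rightarrow(D)$.
Each condition gives a unique stationary measure $\mu$
(Sections~\ref{sec:reg} and~\ref{sec:mix}), which has a positive density bounded
by $1$. Unless an initial point is specified, $(X_n)_{n\in\mathbb Z}$ is the
stationary orbit.

\begin{definition}
For a Borel set $B$ of positive measure, write $p=\mu(B)$, $\ell=\log(1/p)$ and
\[
M(B)=p\,\E\tau_B,\qquad
\Delta(B)=\sup_{t\ge0}\big|\PP(p\tau_B>t)-e^{-t}\big| .
\]
\end{definition}

The law \eqref{law} says that $\Delta(B)\to0$ and $M(B)\to1$. We write $\Phi$
for the standard normal distribution function, $\Psi=1-\Phi$, and $Z,\zeta$ for
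independent standard normal variables.

\paragraph{Main results: the extremal system, the optimal error, and the failure
of uniformity.}
Let $(Z_n)$ be the stationary Gaussian sequence with $\E Z_n=0$ and
$\E Z_jZ_k=a^{|j-k|}$. Up to scale, it is the system \eqref{sys} with $d=1$ and
$T(x)=ax$.

\begin{theorem}\label{thm:exact}
Assume $(C_{a,0})$. For all Borel sets $A_1,\dots,A_n\subset\R^d$,
\[
\PP(X_k\in A_k,\ 1\le k\le n)\le
\PP\big(\Phi(Z_k)\le\mu(A_k),\ 1\le k\le n\big).
\]
In particular, if $\mu(B)=\Psi(t)$, then for every $n\ge1$
\[
\PP(\tau_B>n)\le\PP\big(\max(Z_1,\dots,Z_n)\le t\big).
\]
Equality holds in the last bound when $d=1$, $T(x)=ax$ and $B$ is a half-line.
\end{theorem}

For the next statement put
\begin{equation}\label{rate}
\eta=\frac{1-a}{1+a},\qquad
\cE(p)=p^{\eta}\;\ell^{-(1-\eta)/2}\,
\exp\left(\beta\sqrt{\frac{2\ell}{1-a^2}}\right).
\end{equation}

\begin{theorem}\label{thm:rate}
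There are $c,C,p_0>0$, depending only on $a$ and $\beta$, such that the
following holds for $0<p\le p_0$.
\begin{enumerate}
\item[(i)] In every dimension, for every system satisfying $(C_{a,\beta})$ and
every Borel set $B$ with $\mu(B)=p$,
\[
\Delta(B)\le C\cE(p),\qquad -Cp\ell\le M(B)-1\le C\cE(p).
\]
\item[(ii)] There are a $C^\infty$ map $T:\R\to\R$ satisfying $(C_{a,\beta})$
and a union $B$ of two half-lines, with $\mu(B)=p$, such that
\[
\Delta(B)\ge c\,\cE(p),\qquad M(B)-1\ge c\,\cE(p).
\]
A single map works along a sequence $p\to0$. If $\beta=0$, one may instead take
$T(x)=ax$ and one half-line.
\end{enumerate}
\end{theorem}

In the third theorem the system is fixed and only the target varies. Let
\[
N(a)=\#\{k\in\mathbb Z_{\ge0}:\ a^{2k}\ge1-a^2\}.
\]

\begin{theorem}\label{thm:diss}
\begin{enumerate}
\item[(i)] Every system satisfying $(D)$ has a constant $C$ such that
$M(B)\le C\log(1/\mu(B))$ whenever $\mu(B)$ is small enough. There are a
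$C^\infty$ map $T:\R\to\R$ satisfying $(D)$, a constant $c>0$ and bounded
intervals $B_n$ with $\mu(B_n)\to0$ such that
\[
M(B_n)\ge c\log(1/\mu(B_n)),\qquad
\mu(B_n)\tau_{B_n}\to\infty\ \text{ in probability}.
\]
\item[(ii)] Every system satisfying $(D_a)$ obeys
\[
\lim_{p\to0}\ \sup_{0<\mu(B)\le p}M(B)\le N(a),
\]
and for each $a\in(0,1)$ equality holds for some $C^\infty$ map $T:\R\to\R$.
Moreover, \eqref{law} holds uniformly as $\mu(B)\to0$ for every system
satisfying $(D_a)$ if and only if $a<1/\sqrt2$.
\end{enumerate}
\end{theorem}

In the examples of non-uniformity $T'$ is unbounded, as \cite{GC} allows. Their
targets move to infinity, so they do not contradict the theorem for a fixed
centre. In the Appendix we show that Theorem~\ref{thm:rate} does not extend to
the sub-Gamma noise also treated in \cite{GC}, even for a quadratic loss in the
plane.

\paragraph{Strategy of proof.}
Section~\ref{sec:reg} controls the distribution of $P\one_B$ under $\mu$.
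Iterating this information gives Theorem~\ref{thm:exact}. For the other results,
Section~\ref{sec:returns} first expresses $M(B)$ and $\Delta(B)$ through the
probability of a short return. We then bound that probability from above and
construct maps that attain the bound.

\subsection{Application to Stochastic Gradient Descent}

Every smooth map of $\R$ is a gradient step, for the loss with
$f'(x)=(x-T(x))/\delta$. All the examples above are therefore instances of
\eqref{sgd} with a smooth loss. They satisfy the gradient condition of
\cite{GC}, because $(D)$ gives $xf'(x)\ge c_0|x|/\delta$ for large $|x|$. The
converse implication fails for $f(x)=x^4$, which is why we impose $(D)$
directly on $T$.

\begin{corollary}\label{cor:sgd}
Let $0<\lambda<\Lambda$ and $\kappa=\Lambda/\lambda$.
\begin{enumerate}
\item[(i)] Consider \eqref{sgd} with $\delta=2/(\lambda+\Lambda)$. Over all
dimensions, all $C^2$ losses with $\lambda I\le\nabla^2f\le\Lambda I$ and all
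targets of measure $p$, the hitting time is stochastically largest for
$f(x)=\lambda x^2/2$ on $\R$ and a half-line. As $p\to0$, the largest values of
$\Delta(B)$ and $|M(B)-1|$ are both of exact order
\[
p^{1/\kappa}\big(\log(1/p)\big)^{-(\kappa-1)/(2\kappa)} .
\]
\item[(ii)] Keep this step size and assume $\|\nabla^2f\|\le\Lambda$, but
require $\nabla^2f\ge\lambda I$ only outside a ball of radius $R$. Then
Theorem~\ref{thm:rate}(i) holds with $\eta=1/\kappa$ and $\beta=6R/\sigma$.
\item[(iii)] Consider SGD with weight decay and clipped minibatch gradients,
\[
X_{n+1}=(1-\delta\lambda)X_n-\delta g(X_n,\omega_{n+1})+\sigma\xi_{n+1},
\qquad \|g\|\le G,\quad 0<\delta\lambda<1 .
\]
Theorem~\ref{thm:rate}(i) holds with $a=1-\delta\lambda$ and
$\beta=2\delta G/\sigma$, whatever the loss, the data and the dimension.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $\|I-\delta\nabla^2f\|\le a=(\kappa-1)/(\kappa+1)=1-\delta\lambda$, so
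$\eta=1/\kappa$. In (ii), this norm is at most $a$ outside the ball and at most
$3$ inside, and a segment meets the ball in length at most $2R$. Part (iii) is
the triangle inequality.
\end{proof}

By (i), uniform accuracy $\varepsilon$ requires $p$ to be as small as
$\varepsilon^{\kappa+o(1)}$, and this suffices. The constants in
Theorem~\ref{thm:rate} may be large, and we do not optimise their dependence on
$a$ and $\beta$.

\section{Koopman operators, rearrangements and regularization lemmas}
\label{sec:reg}

In this section we assume $(C_{a,\beta})$ and set
\[
s=(1-a^2)^{-1/2},\qquad b=\beta/(1-a).
\]
We call a Borel function $u$ \emph{$(L,\gamma)$-Lipschitz} if
$|u(x)-u(y)|\le L\|x-y\|+\gamma$ for all $x,y$.

\subsection{Gaussian inequalities}

Let $W$ be a standard Gaussian vector in $\R^k$. We use three classical facts.
\begin{description}
\item[(G1)] (Isoperimetry and concentration \cite{Bor75,Led}.) If $U$ is
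$L$-Lipschitz and $h\ge0$, then
\[
\PP(U(W)\le y+Lh)\ge\Phi\big(\Phi^{-1}(\PP(U(W)\le y))+h\big)
\]
for all $y$, and $\PP(U(W)>\E U(W)+Lh)\le e^{-h^2/2}$.
\item[(G2)] (Neyman--Pearson lemma.) For Borel $\psi:\R^k\to[0,1]$ and
$h\in\R^k$,
\[
\E\psi(W+h)\le\Phi\big(\Phi^{-1}(\E\psi(W))+\|h\|\big).
\]
The total variation distance between $W$ and $W+h$ is $v(\|h\|)$, where
$v(r)=2\Phi(r/2)-1$.
\item[(G3)] The function $\log\Phi$ is concave, and
$x\le\Phi'(x)/\Psi(x)\le x+1$ for $x\ge0$. Hence
$\Psi(x-h)\le e^{(x+1)h}\Psi(x)$ for $x,h\ge0$.
\end{description}

\subsection{The stationary measure and rearrangements}

The first lemma is a simple variant of the contraction arguments in
\cite{HM,EM}.

\begin{lemma}\label{lem:conv}
There is $\rho<1$, depending only on $a,\beta$, such that
$\rho^{-n}P^n\varphi$ is $(1,1)$-Lipschitz for every $n$ and every Borel
$\varphi:\R^d\to[0,1]$. There is a unique stationary measure $\mu$, and
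$P^n(x,\cdot)\to\mu$ in total variation for each $x$.
\end{lemma}

\begin{proof}
Put
\[
r_0=\frac{2(1+\beta)}{1-a},\qquad
\varepsilon=\min\Big\{\frac{1-a}2,\ \frac{1-v(ar_0+\beta)}{1+\beta}\Big\},
\qquad\rho=1-\varepsilon .
\]
Let $\varphi$ be bounded and $(\varepsilon,1)$-Lipschitz. The function
$\varphi_1(x)=\inf_y(\varphi(y)+\varepsilon\|x-y\|)$ is $\varepsilon$-Lipschitz
and $0\le\varphi-\varphi_1\le1$. Treating $\varphi_1$ and $\varphi-\varphi_1$
separately, we obtain for $r=\|x-y\|$
\[
|P\varphi(x)-P\varphi(y)|\le\varepsilon(ar+\beta)+v(ar+\beta).
\]
On the other hand,
\[
\rho(1+\varepsilon r)-\varepsilon(ar+\beta)
\ge1-\varepsilon(1+\beta)+\varepsilon r(1-a)/2 .
\]
The right side is at least $v(ar_0+\beta)$ for $r\le r_0$, and at least $1$ for
$r\ge r_0$. Thus $\rho^{-1}P\varphi$ is again $(\varepsilon,1)$-Lipschitz, and
the first claim follows by iteration.

For $0\le\varphi\le1$ we deduce
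$|P^{n+1}\varphi(x)-P^n\varphi(x)|\le\rho^n(1+\E\|T_\omega(x)+\xi-x\|)$, and the
expectation is finite. So $P^n(x,\cdot)$ converges in total variation. The limit
does not depend on $x$, and is therefore the unique stationary measure.
\end{proof}

\begin{definition}
The \emph{rearrangement} of a Borel function $u:\R^d\to\R$ is the nondecreasing
function
\[
u^\sharp(z)=\min\{y:\mu(u\le y)\ge\Phi(z)\},\qquad z\in\R .
\]
\end{definition}

The variable $u^\sharp(Z)$ has the law of $u$ under $\mu$. Since $\mu$ has no
atoms, for bounded $u$ we have
\begin{equation}\label{HL}
\max_{\mu(A)=\Psi(t)}\int_Au\,d\mu=\E[u^\sharp(Z);Z>t].
\end{equation}

\begin{lemma}\label{lem:iso}
If $u$ is $(L,\gamma)$-Lipschitz, then
$u^\sharp(z+h)-u^\sharp(z)\le Lsh+Lb+\gamma$ for all $z\in\R$ and $h\ge0$.
\end{lemma}

\begin{proof}
Start the orbit at $0$ and write $X_n=F(\omega,\xi)$, where
$\omega=(\omega_1,\dots,\omega_n)$ and $\xi=(\xi_1,\dots,\xi_n)\in\R^{nd}$. By
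$(C_{a,\beta})$ and the Cauchy--Schwarz inequality,
\[
\|F(\omega,\xi)-F(\omega',\xi')\|\le\sum_{j=1}^na^{n-j}\|\xi_j-\xi_j'\|+b
\le s\|\xi-\xi'\|+b .
\]
Hence $U(\xi)=\inf_{\omega',\xi'}\{u(F(\omega',\xi'))+Ls\|\xi-\xi'\|\}$ is
$Ls$-Lipschitz, and $U(\xi)\le u(X_n)\le U(\xi)+Lb+\gamma$. By (G1),
\[
\PP\big(u(X_n)\le y+Lsh+Lb+\gamma\big)
\ge\Phi\big(\Phi^{-1}(\PP(u(X_n)\le y))+h\big).
\]
Let $n\to\infty$, using Lemma~\ref{lem:conv}, and take $y=u^\sharp(z)$.
\end{proof}

\subsection{Regularization properties of the Koopman operator}

The two-step estimate below divides a displacement between successive noises,
as is done in \cite{AC,BSA}.

\begin{lemma}\label{lem:smooth}
Let $0\le\varphi\le1$ and $0<\int\varphi\,d\mu<1$. Then $\Phi^{-1}(P\varphi)$ is
$(a,\beta)$-Lipschitz, and $\Phi^{-1}(P^2\varphi)$ is
$(a^2/\sqrt{1+a^2},\,2\beta)$-Lipschitz.
\end{lemma}

\begin{proof}
The function $F(y)=\Phi^{-1}(\E\varphi(y+\xi))$ is finite, and it is
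$1$-Lipschitz by (G2). The value $u(x)=\Phi^{-1}(P\varphi(x))$ lies between the
infimum and the supremum over $\omega$ of $F(T_\omega(x))$. This proves the
first claim.

Next let $F_2(y)=\Phi^{-1}(\E P\varphi(y+\xi))=\Phi^{-1}(\PP(\zeta\le u(y+\xi)))$.
With $w=a^2/(1+a^2)$,
\[
\PP\big(\zeta\le u(y+h+\xi)\big)\le
\PP\big(\zeta-a(1-w)\|h\|-\beta\le u(y+\xi+wh)\big).
\]
On the right, $(\xi,\zeta)$ is shifted by a vector of norm at most
\[
\|h\|\sqrt{w^2+a^2(1-w)^2}+\beta=\frac{a\|h\|}{\sqrt{1+a^2}}+\beta .
\]
By (G2), $F_2$ is $(a/\sqrt{1+a^2},\beta)$-Lipschitz. Composing with $T_\omega$
as before proves the second claim.
\end{proof}

The last lemma of this section turns these bounds into bounds on return
probabilities. For $0<r<1$ write $\eta_r=(1-r)/(1+r)$, so that $\eta_a=\eta$.

\begin{lemma}\label{lem:tail}
Fix $0<r<1$ and $\gamma\ge0$, and let $L=r/\sqrt{1-r^2}$. Suppose that $g$ is
nondecreasing, that $g(z+h)-g(z)\le Lh+\gamma$ for all $z$ and $h\ge0$, and that
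$\E\Phi(g(Z))=\Psi(t)$. If $t\ge t_0(r,\gamma)$, then
\[
\E[\Phi(g(Z))\mid Z>t]\le C(r,\gamma)\,\Psi(\sqrt{\eta_r}\,t-\gamma).
\]
\end{lemma}

\begin{proof}
Let $g_*(z)=(rz-t)/\sqrt{1-r^2}$. Then $\E\Phi(g_*(Z))=\Psi(t)$ and
$g_*(t)=-\sqrt{\eta_r}\,t$. Take $0\le\gamma'\le\gamma+1$ and put
$x=\sqrt{\eta_r}\,t-\gamma'$. Since $L\sqrt{\eta_r}=r/(1+r)<1/2$, for large $t$
we have $x\ge0$ and $(x+1)L\le t/2$. Given $Z>t$, the density of $Z-t$ at $y$ is
at most $(t+1)e^{-ty}$. By (G3),
\begin{equation}\label{model}
\E[\Phi(g_*(Z)+\gamma')\mid Z>t]
\le\Psi(x)\int_0^\infty(t+1)e^{-ty/2}\,dy\le3\Psi(x).
\end{equation}
The case $\gamma'=0$ shows that $\E[\Phi(g_*(Z));Z\le t]\ge\Psi(t)/2$ for large
$t$.

Put $h=2/(\sqrt{\eta_r}\,t)$. For $z\le t$ we have
$g_*(z)+h\le-\sqrt{\eta_r}\,t/2$, so (G3) gives
$\Phi(g_*(z)+h)\ge e\,\Phi(g_*(z))$. If $g>g_*+h$ held on all of $(-\infty,t]$,
we would get $\Psi(t)\ge e\Psi(t)/2$, which is false. Thus
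$g(z_0)\le g_*(z_0)+h$ for some $z_0\le t$, and therefore
$g\le g_*+h+\gamma$ on $[t,\infty)$. Apply \eqref{model} with
$\gamma'=\gamma+h$. By (G3), removing $h$ costs a bounded factor.
\end{proof}

\section{The response of the hitting time to short returns}\label{sec:returns}

Our tool is a quantitative form of the relation between hitting and return
times found in \cite{OB,HSV,AS}. We include a proof because we need to control
the mean, with an error that is nearly linear in $p$.

Assume that a stationary process $(X_n)$ satisfies, for some $K\ge1$ and
$0<\rho<1$,
\begin{equation}\label{mix}
|\PP(E\cap F)-\PP(E)\PP(F)|\le K\rho^n
\quad\text{for }E\in\sigma(X_j:j\le0),\ F\in\sigma(X_j:j\ge n).
\end{equation}
Given $B$, let $m$ be the least integer with $K\rho^m\le p^{10}$, so that
$m=O(\ell)$. Put
\[
\theta=\PP(\tau_B>m\mid X_0\in B),\qquad q_k=\PP(X_k\in B\mid X_0\in B).
\]
Then
\begin{equation}\label{thetaq}
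q_1\le1-\theta\le q_1+\dots+q_m .
\end{equation}

\begin{proposition}\label{prop:ret}
There are $C,p_0>0$, depending only on $K,\rho$, such that for $p\le p_0$ we
have $M(B)\le2m$, $\theta\ge1/(4m)$ and
\[
|\theta M(B)-1|+\sup_{t\ge0}\big|\PP(p\tau_B>t)-e^{-\theta t}\big|
\le\frac{Cmp}{\theta}.
\]
In particular, the left side tends to $0$ uniformly as $p\to0$.
\end{proposition}

\begin{proof}
Let $H(i,j]$ be the event that $X_k\notin B$ for all $i<k\le j$; it is the sure
event if $j\le i$. Let $S(n)=\PP(H(0,n])$, so that $\E\tau_B=\sum_{n\ge0}S(n)$.
Put $\alpha=p^{10}$, $n_0=\lceil p^{-4}\rceil$ and $M=M(B)$.

\emph{Step 1: a rough bound.} Looking only at the times $j,2j,\dots,kj$ gives
$S(kj)\le(1-p)^k+kK\rho^j$. The choice $j=k=\lfloor\sqrt n\rfloor$ shows that
$\sum_{n\ge n_0}S(n)\le p^2$ for small $p$. The choice $j=m$ gives
$S(n)\le(1-p)^{\lfloor n/m\rfloor}+n\alpha$. Hence
$\E\tau_B\le m/p+n_0^2\alpha+p^2\le2m/p$.

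\emph{Step 2: a recursion.} By stationarity, for $n\ge0$,
\[
S(n)-S(n+1)=\PP\big(\{X_0\in B\}\cap H(0,n]\big)\le pS(n-m)+\alpha .
\]
The left side vanishes for $n<0$. Summing, we get
\begin{equation}\label{shift}
0\le S(n-2m)-S(n)\le2m\big(pS(n-3m)+\alpha\big).
\end{equation}
For $n\ge m$, the event $\{X_0\in B\}\cap H(0,n]$ is contained in
$\{X_0\in B\}\cap H(0,m]\cap H(2m,n]$, whose probability is within $\alpha$ of
$p\theta S(n-2m)$. The difference of the two events lies in
\[
\bigcup_{m<k\le2m}\{X_0\in B,\ X_k\in B\}\cap H(3m,n],
\]
which has probability at most $m(p^2S(n-3m)+2\alpha)$. Together with
\eqref{shift}, this shows that $e_n=S(n+1)-(1-p\theta)S(n)$ satisfies
\[
|e_n|\le Cm\big(p^2S(n-3m)+\alpha\big)\qquad(n\ge m).
\]
We also have $|e_n|\le p$, which we use for $n<m$, and $|e_n|\le S(n)$, which we
use for $n\ge n_0$. Thus $\sum_{n\ge0}|e_n|\le Cmp(1+M)$.

\emph{Step 3: conclusion.} We have $\sum_{n\ge0}e_n=\theta M-1$. By Step 1 this
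is $O(m^2p)$, so $1/2\le\theta M\le2$ for small $p$. It follows that
$\theta\ge1/(4m)$ and $\sum|e_n|\le Cmp/\theta$. Solving the recursion gives
$|S(n)-(1-p\theta)^n|\le\sum_j|e_j|$. Finally,
$\PP(p\tau_B>t)=S(\lfloor t/p\rfloor)$ and
$(1-p\theta)^{\lfloor t/p\rfloor}=e^{-\theta t}+O(p)$ uniformly in $t$.
\end{proof}

\subsection{Verifying the mixing assumption}\label{sec:mix}

For a stationary Markov chain, the left side of \eqref{mix} is at most the
supremum of $\int|P^n\varphi-\int\varphi\,d\mu|\,d\mu$ over $0\le\varphi\le1$.

Under $(C_{a,\beta})$, apply Lemma~\ref{lem:iso} to the $(1,1)$-Lipschitz
function $\rho^{-n}P^n\varphi$ from Lemma~\ref{lem:conv}. The integral is then
at most $\rho^n(s\,\E|Z-\zeta|+b+1)$. So \eqref{mix} holds with constants that
depend only on $a$ and $\beta$.

Under $(D)$ we use Harris' theorem in the following form \cite{HM}. Suppose that
$V\ge1$ satisfies $PV\le\gamma V+C$ with $\gamma<1$, and that on each sublevel
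set of $V$ the measures $P(x,\cdot)$ dominate a common nonzero measure. Then
there is a unique stationary measure $\mu$, it satisfies $\int V\,d\mu<\infty$,
and $\|P^n(x,\cdot)-\mu\|_{TV}\le C'V(x)\rho^n$ for some $\rho<1$. The Appendix
of \cite{GC} proves that $(D)$ and Gaussian noise give this drift inequality for
$V(x)=e^{c\|x\|}$ and some $c>0$. The domination holds because $T$ is bounded on
bounded sets. Hence \eqref{mix} holds, with constants depending on the system.

Under $(D)$ we also have, writing $f_0$ for the density of $\mu$,
\begin{equation}\label{dens}
\mu(\|x\|>R)\le Ce^{-cR},\qquad c\,e^{-(\|y\|+C)^2/2}\le f_0(y)\le1 .
\end{equation}
The first bound is Markov's inequality for $V$. The others follow from
$f_0(y)=(2\pi)^{-d/2}\int e^{-\|y-T(x)\|^2/2}\,d\mu(x)$; for the lower bound,
restrict the integral to the unit ball.

\subsection{Proof of Theorem~\ref{thm:exact}}

For nondecreasing $g,h:\R\to[0,1]$, write $g\prec h$ if
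$\E[g(Z);Z>t]\le\E[h(Z);Z>t]$ for all $t\in[-\infty,\infty)$. Equivalently,
$\E[g(Z)w(Z)]\le\E[h(Z)w(Z)]$ for every bounded nondecreasing $w\ge0$.

The Koopman operator of $(Z_n)$ is $Qg(z)=\E g(az+\sqrt{1-a^2}\,\zeta)$. It is
self-adjoint for the Gaussian measure and preserves positivity and monotonicity,
so it preserves $\prec$. Multiplication by $\one_A^\sharp$, which is the
indicator of an upper half-line, also preserves $\prec$. By \eqref{HL},
\begin{equation}\label{prod}
(\one_A\varphi)^\sharp\prec\one_A^\sharp\,\varphi^\sharp
\qquad(0\le\varphi\le1).
\end{equation}
The main step is to prove that
\begin{equation}\label{key}
(P\varphi)^\sharp\prec Q\varphi^\sharp\qquad(0\le\varphi\le1).
\end{equation}

First let $\varphi=\one_B$. The cases $\mu(B)\in\{0,1\}$ are trivial, so let
$\mu(B)=\Psi(t)$ with $t\in\R$. Then $Q\varphi^\sharp(z)=\Phi(asz-st)$. By
Lemmas~\ref{lem:smooth} and~\ref{lem:iso} with $\beta=0$, we have
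$(P\varphi)^\sharp=\Phi\circ g$, where $g$ is $as$-Lipschitz. So $asz-st-g(z)$
is nondecreasing in $z$. The function $Q\varphi^\sharp-(P\varphi)^\sharp$ can
therefore change sign only from negative to positive. Its Gaussian mean is
$\mu(B)-\mu(B)=0$, so its Gaussian integral over every upper half-line is
nonnegative. (This is the single-crossing criterion of \cite{KN}.) This proves
\eqref{key} for indicators.

For general $\varphi$, note that
$(\one_{\{\varphi>y\}})^\sharp=\one_{\{\varphi^\sharp>y\}}$. If
$\mu(A)=\Psi(t)$, then
\[
\int_AP\varphi\,d\mu=\int_0^1\!\!\int_AP\one_{\{\varphi>y\}}\,d\mu\,dy
\le\int_0^1\E\big[Q\one_{\{\varphi^\sharp>y\}}(Z);Z>t\big]\,dy
=\E[Q\varphi^\sharp(Z);Z>t].
\]
By \eqref{HL}, this is \eqref{key}.

Now put $\varphi_n=\one_{A_n}$ and $g_n=\one_{A_n}^\sharp$, and for $k<n$ put
$\varphi_k=\one_{A_k}P\varphi_{k+1}$ and $g_k=\one_{A_k}^\sharp Qg_{k+1}$. If
$\varphi_{k+1}^\sharp\prec g_{k+1}$, then \eqref{prod} and \eqref{key} give
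\[
\varphi_k^\sharp\prec\one_{A_k}^\sharp(P\varphi_{k+1})^\sharp
\prec\one_{A_k}^\sharp Q\varphi_{k+1}^\sharp\prec g_k .
\]
By backward induction $\varphi_1^\sharp\prec g_1$, and so
\[
\PP(X_k\in A_k,\ k\le n)=\int\varphi_1\,d\mu\le\E g_1(Z)
=\PP\big(\Psi(Z_k)\le\mu(A_k),\ k\le n\big).
\]
Replacing $(Z_k)$ by $(-Z_k)$ gives the first claim, and $A_k=B^c$ gives the
second. If $d=1$ and $T(x)=ax$, then $(X_n)$ has the law of $(sZ_n)$, which
gives the case of equality. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

All constants in this proof depend only on $a$ and $\beta$. Let $p=\Psi(t)$.
Then $p\asymp t^{-1}e^{-t^2/2}$ and $t=\sqrt{2\ell}+o(1)$. Since
$b\sqrt\eta=\beta s$,
\begin{equation}\label{asym}
\Psi(\sqrt\eta\,t-b)\asymp t^{-1}(pt)^\eta e^{b\sqrt\eta\,t}\asymp\cE(p).
\end{equation}

\paragraph{The upper bound.}
Let $g_k$ be the rearrangement of $\Phi^{-1}(P^k\one_B)$. Then
$\E\Phi(g_k(Z))=p$, and \eqref{HL} gives $q_k\le\E[\Phi(g_k(Z))\mid Z>t]$.

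By Lemmas~\ref{lem:smooth} and~\ref{lem:iso}, the function $g_1$ satisfies the
hypotheses of Lemma~\ref{lem:tail} with $r=a$ and $\gamma=ab+\beta=b$. Hence
$q_1\le C\cE(p)$.

For $k\ge2$, apply the two-step estimate of Lemma~\ref{lem:smooth} to
$\varphi=P^{k-2}\one_B$. Since $sa^2/\sqrt{1+a^2}=a^2/\sqrt{1-a^4}$,
Lemma~\ref{lem:tail} applies to $g_k$ with $r=a^2$ and $\gamma=b+2\beta$. It
gives $q_k\le p^{\eta_{a^2}-o(1)}$, uniformly in $k\ge2$. As $\eta_{a^2}>\eta$
and $m=O(\ell)$, \eqref{thetaq} yields $1-\theta\le C\cE(p)$.

In particular $\theta\ge1/2$ for small $p$. In that range
$(1-\theta)/e\le\sup_{u\ge0}(e^{-\theta u}-e^{-u})\le1-\theta$. So
Proposition~\ref{prop:ret} and \eqref{thetaq} give
\begin{equation}\label{twoside}
q_1-Cp\ell\le M(B)-1\le C\cE(p),\qquad
q_1/e-Cp\ell\le\Delta(B)\le C\cE(p).
\end{equation}
This proves (i).

\paragraph{The lower bound.}
Since $p\ell=o(\cE(p))$, by \eqref{twoside} it suffices to arrange
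$q_1\ge c\,\cE(p)$. If $\beta=0$, $T(x)=ax$ and $B=(st,\infty)$, then
$q_1=\E[\Phi(s(aZ-t))\mid Z>t]\ge\Psi(\sqrt\eta\,t)$, as required.

For general $\beta$ we perturb the map $x\mapsto-ax$. At each step the
perturbation will help the likeliest path to a distant point $R$ and hinder the
likeliest path to $-R$.

\emph{Step 1: the map.} Let $R$ be large and $\nu=(1-a)/4$. Choose a smooth
$h:\R\to[-\beta/2,\beta/2]$ such that, for each $j\in\mathbb Z$ with $a^jR\ge1$,
\begin{equation}\label{hdef}
h(x)=(-1)^{j-1}\beta/2\qquad\text{whenever }\ \big||x|-a^jR\big|\le\nu a^jR .
\end{equation}
This is possible because these closed sets are disjoint and locally finite. The
map $T(x)=-ax+h(x)$ satisfies $(C_{a,\beta})$. Condition \eqref{hdef} is
unchanged when $R$ is replaced by $R/a^2$, so one map serves for a sequence
$R\to\infty$.

Let $G_n=\sum_{j\ge0}(-a)^j\xi_{n-j}$, a Gaussian variable of variance $s^2$.
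Iterating \eqref{sys} backwards gives
\[
X_0=G_0+\sum_{j\ge1}(-a)^{j-1}h(X_{-j})=:G_0+\frac b2-\Gamma,
\qquad0\le\Gamma\le b .
\]
In the same way, $|X_n-G_n|\le b/2$ for all $n$.

\emph{Step 2: the deficit $\Gamma$ is small when $|G_0|$ is close to $R$.} The
centred Gaussian variables $W_j=G_{-j}-(-a)^jG_0$, $j\ge1$, have variance at
most $s^2$, and the family $(W_j)$ is independent of $G_0$. Let
$w_0=(3b+2)/\nu$ and
\[
Y_0=\max\Big(\{w_0\}\cup\{a^jR:\ j\ge1,\ |W_j|>\nu a^jR/2\}\Big).
\]
For $w\ge w_0$, a union bound gives, uniformly in $R$,
\[
\PP(Y_0>w)\le\sum_{j:\,a^jR>w}2e^{-\nu^2(a^jR)^2/(8s^2)}\le Ce^{-cw^2}.
\]
Suppose that $\big||G_0|-R\big|\le b+1$. If $j\ge1$ and $a^jR>Y_0$, then
\[
\big||X_{-j}|-a^jR\big|\le|W_j|+3b/2+1\le\nu a^jR ,
\]
so $(-a)^{j-1}h(X_{-j})=a^{j-1}\beta/2$. Only the remaining indices contribute
to $\Gamma$. With $Y=bY_0/a$ we obtain
\begin{equation}\label{deficit}
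\Gamma\le\beta\sum_{j\ge1:\,a^jR\le Y_0}a^{j-1}\le\frac YR
\qquad\text{on }\ \big\{\big||G_0|-R\big|\le b+1\big\}.
\end{equation}
The variable $Y$ is independent of $G_0$, and $\E e^{2Y}\le C$. Fix $w_1>0$,
independent of $R$, with $\PP(Y\le w_1)\ge1/2$.

\emph{Step 3: the target.} Put $p_R=\Psi(R/s)$ and
\[
B_0=\big(-\infty,\,-R+b/2\big)\ \cup\ \big(R+b/2-w_1/R,\,\infty\big).
\]
By (G3), $\PP(G_0>R-w/R)\le e^{2w}p_R$ for $w\ge0$. If $X_0$ lies in the right
half-line, then $G_0>R-w_1/R$. If it lies in the left one, then $G_0<-R+\Gamma$.
In that case either $G_0<-R$ or \eqref{deficit} applies, so $G_0<-R+Y/R$. By
independence,
\[
\mu(B_0)\le\big(e^{2w_1}+\E e^{2Y}\big)p_R\le C_1p_R .
\]

The event $\{R<G_0<R+1,\ Y\le w_1\}$ has probability at least $p_R/4$ for large
$R$. On it, $X_0$ lies in the right half-line of $B_0$, and $h(X_0)=-\beta/2$ by
\eqref{hdef} with $j=0$. Since $ab+\beta=b$, we get
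$T(X_0)\le-aR-b/2+w_1/R$. The noise $\xi_1$ is independent of this event, so
\[
\PP(X_0\in B_0,\ X_1\in B_0)\ge\frac{p_R}4\,\Psi\big((1-a)R-b+w_1/R\big)
\ge c\,p_R\,\cE(p_R).
\]
The last inequality uses $(1-a)s=\sqrt\eta$, (G3) and \eqref{asym}.

Given a small $p$, choose $R$ with $C_1p_R=p$, and enlarge one half-line of
$B_0$ to obtain a set $B$ of measure $p$. Then
$q_1\ge c\,\cE(p/C_1)/C_1\ge c'\cE(p)$. \qed

\begin{remark}
The dimension affects the error even for balls centred at the minimiser. Let
$T(x)=ax$ on $\R^d$, and let $B$ be the centred ball of measure $p$. For fixed
$d$, \eqref{dens} gives $q_k\le\Leb(B)\le Cp$, so $|M(B)-1|=O(p\ell)$. Now fix
$p$ and let $d\to\infty$. By the central limit theorem, the normalised pair
$(\|X_0\|^2,\|X_1\|^2)$ tends to a Gaussian pair with correlation $a^2$. Hence
$\lim_dq_1\ge\Psi(\sqrt{\eta_{a^2}}\,t)$, and \eqref{twoside} gives
$\liminf_d\,(M(B)-1)\ge p^{(1-a^2)/(1+a^2)+o(1)}$.
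\end{remark}

\subsection{Proof of Theorem~\ref{thm:diss}}

Constants may now depend on the system.

\paragraph{The upper bounds.}
The bound in (i) is the inequality $M(B)\le2m$ of Proposition~\ref{prop:ret}.

For (ii), let $N=N(a)$, so that $a^{2N}<1-a^2$. Choose $a_1\in(a,1)$ with
$s_1a_1^N<1$, where $s_1=(1-a_1^2)^{-1/2}$. Then $\|T(x)\|\le a_1\|x\|+C$ for
all $x$. An orbit started at $x$ satisfies
\[
\|X_k\|\le a_1^k\|x\|+C+\sum_{j=1}^ka_1^{k-j}\|\xi_j\| .
\]
The sum is an $s_1$-Lipschitz function of the noises, and its mean is bounded in
$k$. By (G1),
\begin{equation}\label{radial}
\PP_x\big(\|X_k\|>a_1^k\|x\|+C+s_1y\big)\le e^{-y^2/2}\qquad(y\ge0).
\end{equation}
Letting $k\to\infty$ and increasing $C$, we also get
$\mu(\|x\|>C+s_1y)\le e^{-y^2/2}$.

Fix $\varepsilon>0$ so small that
$\chi=s_1(a_1^N\sqrt{1+\varepsilon}+\sqrt\varepsilon)<1$. Put
\[
R=C+s_1\sqrt{2(1+\varepsilon)\ell},\qquad
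R'=a_1^NR+C+s_1\sqrt{2\varepsilon\ell}=\chi\sqrt{2\ell}+O(1).
\]
Then $\mu(\|x\|>R)\le p^{1+\varepsilon}$. Let $\|x\|\le R$ and $k\ge N$. The
density of $P^k(x,\cdot)$ is at most $1$, so \eqref{radial} and \eqref{dens}
give
\[
P^k(x,B)\le p^\varepsilon+\Leb\big(B\cap\{\|y\|\le R'\}\big)
\le p^\varepsilon+Cp\,e^{(R'+C)^2/2}=p^\varepsilon+p^{1-\chi^2-o(1)} .
\]
Hence there is $\varepsilon'>0$ such that $q_k\le p^{\varepsilon'}$ for all
$k\ge N$ and all $B$ of small measure.

Suppose that $X_0\in B$ and that there is no visit to $B$ at the times
$N,\dots,N+m$. Then the last visit among the times $0,\dots,N-1$ is followed by
$m$ steps outside $B$. By stationarity,
\[
p\big(1-(m+1)p^{\varepsilon'}\big)\le Np\theta .
\]
So $\theta\ge1/N-o(1)$ uniformly in $B$, and Proposition~\ref{prop:ret} gives
$M(B)\le N+o(1)$.

If $a<1/\sqrt2$, then $N=1$ and $\theta\to1$, so \eqref{law} holds uniformly.
This also gives equality in (ii) for such $a$. It remains to construct the
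example in (i), and the examples in (ii) for $N\ge2$.

\paragraph{Construction of the examples.}
The orbit will climb the positive half-line to a short interval $J$. From there
it is sent to a set $S$ in the negative half-line, where it spends several
steps. Entering $S$ in any other way will be much less likely.

Let $T^0\ge0$ be a smooth function that vanishes on $(-\infty,0]$. For $x\ge2$
let $T^0(x)=x-1$ in case (i), and $T^0(x)=ax$ in case (ii). Take $R_1$ large and
$R_{n+1}=R_n^4$. For $R=R_n$ put $J=J_n=[R,R+1]$, and define $S=S_n$ and the
values of $T$ on $J\cup S$ as follows.
\begin{itemize}
\item \emph{Case (i).} Let $S=[-R,-R/4]$. Put $T=-R/2$ on $J$, and $T(x)=x+1$
on $S$.
\item \emph{Case (ii).} For $1\le j<N$ let $x_j=-(a^jR+R^{3/4})$ and
$I_j=[x_j-\sqrt R,\,x_j+\sqrt R]$. Let $I_0=J$, $x_N=0$ and
$S=I_1\cup\dots\cup I_{N-1}$. Put $T=x_{j+1}$ on $I_j$ for $0\le j<N$.
\end{itemize}
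Let $U_n$ be an open neighbourhood of $J_n\cup S_n$, contained in its
$1$-neighbourhood, with $\Leb(U_n\setminus(J_n\cup S_n))\le e^{-R_n^3}$. On
$U_n$, interpolate convexly between the formulas above and $T^0$, using a smooth
cutoff. Put $T=T^0$ outside $\bigcup_nU_n$.

The map $T$ is smooth. Convex interpolation preserves bounds on $|T(x)|$. So
$|T(x)|\le|x|-1$ for $|x|\ge2$ in case (i), and $(D_a)$ holds in case (ii). In
particular \eqref{mix} and \eqref{dens} hold. We now let $n\to\infty$.

\emph{Step 1: the measure of $J$.} Let $y_k=R-3k$ in case (i) and $y_k=a^kR$ in
case (ii). Let $k_0$ be the last index with $y_{k_0}\ge\sqrt R$, and put
$L_k=[y_k,y_k+1]$. Then $L_0=J$, and $T=T^0$ on $L_1,\dots,L_{k_0}$. By
\eqref{dens}, $\mu(L_{k_0})\ge e^{-CR}$.

Let $k<k_0$, $x\in L_{k+1}$ and $y\in L_k$. Then $|y-T(x)|\le d_k$, where
$d_k=5$ in case (i) and $d_k=(1-a^2)a^kR+1$ in case (ii). Stationarity gives
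$\mu(L_k)\ge(2\pi)^{-1/2}e^{-d_k^2/2}\mu(L_{k+1})$. Multiplying these bounds, we
obtain
\begin{equation}\label{gate}
\mu(J)\ge e^{-CR}\ \text{ in case (i)},\qquad
\mu(J)\ge e^{-(1-a^2)R^2/2-CR}\ \text{ in case (ii)}.
\end{equation}

\emph{Step 2: other entrances to $S$.} By \eqref{dens}, the union of
$U_n\setminus(J\cup S)$ and $\bigcup_{k>n}U_k$ has measure at most $2e^{-R^3}$
for large $n$. At every other point outside $J\cup S$ we have
$T\ge-R_{n-1}=-R^{1/4}$. Thus
\[
\PP(X_0\notin J\cup S,\ X_1\in S)\le2e^{-R^3}
+\Psi\big(\operatorname{dist}(0,S)-R^{1/4}\big).
\]
In case (i) the right side is at most $e^{-cR^2}$. In case (ii) we have
$\operatorname{dist}(0,S)-R^{1/4}\ge a^{N-1}R+R^{3/4}/2$, and
$a^{2(N-1)}\ge1-a^2$ by the definition of $N$. The right side is then at most
$\exp(-(1-a^2)R^2/2-cR^{7/4})$. In both cases it is $o(\mu(J))$, by
\eqref{gate}.

Take $B=S$ in case (i) and $B=J\cup S$ in case (ii). Then $p\to0$. By
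stationarity, exits from $B$ and entrances to $B$ are equally likely, so
\begin{equation}\label{flux}
p\theta\le\PP(X_0\in B,\ X_1\notin B)=\PP(X_0\notin B,\ X_1\in B)
\le(1+o(1))\,\mu(J).
\end{equation}

\emph{Step 3: conclusion in case (i).} If $X_0\in J$, then
$X_k=-R/2+k-1+\xi_1+\dots+\xi_k$ for $k\ge1$, until the orbit leaves $S$. By
Kolmogorov's maximal inequality, with probability $1-o(1)$ it lies in $S$ for
all $1\le k\le R/8$. The events $\{X_{-k}\in J;\ X_{-k+1},\dots,X_0\in S\}$ are
disjoint, so $p\ge R\mu(J)/10$ for large $n$. By \eqref{flux},
$\theta\le20/R$, and by \eqref{gate}, $\ell\le CR$.
Proposition~\ref{prop:ret} now gives $M(B)\ge c\ell$ and
$\PP(p\tau_B>t)\to1$ for every $t$.

\emph{Step 4: conclusion in case (ii).} For $1\le j<N$, stationarity gives
$\mu(I_j)\ge(1-2\Psi(\sqrt R))\mu(I_{j-1})$. Hence $p\ge(N-o(1))\mu(J)$, and
\eqref{flux} gives $\theta\le1/N+o(1)$. We proved the opposite inequality
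above, so $\theta\to1/N$. By Proposition~\ref{prop:ret}, $M(B)\to N$, and
$p\tau_B$ converges in law to an exponential variable of mean $N$. If
$a\ge1/\sqrt2$, then $N\ge2$, so \eqref{law} fails along these targets. \qed

\section{Appendix: failure of uniformity for sub-Gamma noise}

A random vector $\xi$ is sub-Gamma in the sense of \cite{GC} if
$\E e^{\langle u,\xi\rangle}\le e^{C\|u\|^2}$ for all $u$ near $0$.

\begin{proposition}
For every $a\in(0,1)$ there are a strongly convex quadratic loss on $\R^2$ whose
gradient step is $a$-Lipschitz, an additive sub-Gamma noise with a smooth
positive density, and targets $B_R$ with $\mu(B_R)\to0$ as $R\to\infty$, such
that
\[
\liminf_{R\to\infty}M(B_R)>1,\qquad\liminf_{R\to\infty}\Delta(B_R)>0 .
\]
\end{proposition}

\begin{proof}
Let $\delta f(x)=\|x\|^2/2-ax_1x_2$, so that $T(x)=(ax_2,ax_1)$. Let the noise
at time $n$ be $\xi_n+(Y_n,0)$, where $\xi_n$ is standard Gaussian and $Y_n$ is
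an independent variable with density $e^{-|y|}/2$. This noise has the stated
properties. Harris' theorem with $V=1+\|x\|$ gives \eqref{mix}.

The coordinates of the stationary orbit are
\[
X_0^{(1)}=\sum_{k\ge0}a^{2k}Y_{-2k}+G,\qquad
X_0^{(2)}/a=\sum_{k\ge0}a^{2k}Y_{-2k-1}+G',
\]
where $G$ and $G'$ are centred Gaussian variables independent of $(Y_n)$. Each
right side has the form $Y+W$, where $Y$ has the law of $Y_0$ and $W$ is
symmetric and independent of $Y$. Also $\E e^W<\infty$, because
$\prod_{k\ge1}(1-a^{4k})^{-1}<\infty$. Hence
$e^{-R}/4\le\PP(Y+W>R)\le Ce^{-R}$ for $R>0$.

Let $B_R=\{x_1>R\}\cup\{x_2>aR\}$. Then $\mu(B_R)\le Ce^{-R}$. If
$X_0^{(1)}>R$, then $X_1^{(2)}>aR$ with conditional probability at least $1/2$.
So $q_1\ge c>0$ and $\theta\le1-c$. Both claims follow from
Proposition~\ref{prop:ret}.
\end{proof}

\end{document}
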